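# Peer-to-peer Online Collaborative Filtering with Logarithmic Leakage

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Peer-to-peer recommenders keep the latent vector of each user on her device, but the messages that train the common item model can still reveal it. We determine how much they have to reveal. Consider $N$ users whose click distributions over $M$ items have approximately low rank and may change over time. We give an online protocol that starts with no knowledge of the items and reaches error $O(\sqrt{M/T})$ after $T$ steps, which is the optimal rate without privacy. Its entire transcript leaks $O(M\log T/N)$ nats about the click distribution of any user, even to all other peers together. The constants are polynomial in a diversity parameter of the population. Conversely, every protocol with error $\varepsilon$ leaks $\Omega(M\log(1/\varepsilon)/N)$, and randomizing the clicks of each step by a rule fixed in advance leaks $\Omega(M/(N\varepsilon^2))$. Learning online therefore improves the dependence of the leakage on the accuracy exponentially.

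**Categories and Subject Descriptors**

H.3.3 [**Information Storage and Retrieval**]: Information filtering; K.4.1 [**Computers and Society**]: Privacy

**Keywords**

Collaborative filtering, Online learning, Peer-to-peer networks, Privacy, Lower bounds

## 1. INTRODUCTION

The latent vector that a recommender system learns for a user says much about her, and rating profiles are known to predict gender, age and political affiliation [12]. Bán, Kocsis and Pálovics [3] proposed to keep this private component of a factor model on the user's device. The peers train only the common component, by sending updates for the visited item together with some negative samples. That these messages disclose little is an assumption of their work, supported by an experiment against one attack. It cannot be taken for granted. A gradient step on an item vector is a multiple of the user vector (see [7] for an attack), and the identities of the items sent accumulate into a profile.

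In this paper we ask how much *any* protocol must disclose about the private component in order to learn the common one. We call the distribution of a user's clicks her *taste*. We measure the leakage $\rho$ by the largest Kullback–Leibler divergence that a change of one user's taste causes in the complete transcript.

Collaborative filtering lives on the differences between users, so one might expect a fixed amount of leakage per useful message. This is true when the clicks of each step are randomized by a fixed rule, and false for online protocols. For $N$ users, $M$ items and error $\varepsilon$ we prove the following.

| Protocols | Total leakage $N\rho$ |
|---|---|
| Stepwise randomization fixed in advance (Theorem 4) | $\Omega(M/\varepsilon^2)$ |
| Our online protocol (Theorems 1 and 2) | $O(M\log(M/\varepsilon))$ |
| All protocols (Theorem 3) | $\Omega(M\log(1/\varepsilon))$ |

For bounded diversity parameter, the last two rows agree up to a constant whenever $\varepsilon\le M^{-\Omega(1)}$. Our protocol converges at the optimal non-private rate. With $\tilde O(M/\alpha^2)$ users it also makes tastes $(\alpha,\delta)$-indistinguishable in the sense of differential privacy. It then needs $O(M/\varepsilon^2)+\tilde O(M/\alpha^2)$ clicks, so the costs of accuracy and privacy add instead of multiplying.

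The protocol hides real clicks among decoys, and thins the decoys by exactly the amount that the current model predicts for the user. The law of a message is then a fixed distribution plus a term proportional to the *error* of the model. This term is both the learning signal and the only leak. Halving an error $\varepsilon$ takes about $M/\varepsilon^2$ messages, each leaking about $\varepsilon^2$. Hence every halving costs the population about $M$ nats. Two preliminary phases bring the protocol into this regime within the same total budget.

The guarantee protects tastes, not individual clicks, and it assumes that curious peers follow the protocol.

Section 2 reviews earlier work, and Section 3 sets up the model. The protocol is given in Section 4. Its convergence and privacy are proved in Sections 5 and 6. Section 7 contains the lower bounds, and Section 8 concludes.

## 2. RELATED RESEARCH

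The privacy discussion of [3] builds on [22], where suitable network topologies prevent the exact reconstruction of local gradients. That property does not limit statistical inference. Jointly private matrix completion [8, 13] does limit it, but relies on a trusted curator.

Local differential privacy needs no trust and protects the clicks themselves, at a cost quadratic in the number of items. Non-adaptive learning of item clusters from a small number $w$ of ratings per user requires $\Omega(M^2/w)$ users [4]. Learning a distribution on $M$ symbols requires $\Omega(M^2/(\alpha^2\varepsilon^2))$ reports, even with sequential interaction [1]. Our results show that both the square and the product disappear when the secret is the taste.

Protecting the distribution that generates the data is an instance of Pufferfish privacy [15], studied as profile-based privacy [10] and distribution privacy [14]. The mechanism of [14] also uses dummies. Channels that leak nothing about a latent variable are studied in [18], and Ioannidis et al. [12] hide a binary attribute perfectly in a factor model. These are the closest works to ours. Their mechanisms are designed or calibrated for a family of distributions known beforehand. In [12], as in [21], the item model is learned from users who waive privacy. We must learn the family from the very users who are being protected, and we determine what this costs.

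Several ingredients have precedents. The low-rank click model and an $\ell_1$ independence condition appear in [16], and spectral estimation from pairs of samples in [11]. Eliminating individual parameters by projection is the idea of functional differencing [6]. Transmitting only the current error of the receiver goes back to Schalkwijk and Kailath [19], and shrinking gradients reduce the cost of privacy in noiseless problems [2]. Our lower bounds use the product form of transcripts [5], a comparison of privacy with mutual information as in [4], and Assouad's method for interactive protocols as in [1].

## 3. FRAMEWORK

There are $N$ users and $M\ge2$ items. At step $n=1,\dots,T$ user $u$ has a taste $p_{u,n}$, which is a probability vector on the items. The array of tastes, called the *population*, is fixed in advance and unknown to everybody. At each step an independently and uniformly chosen user $u_n$ is active. She privately observes two fresh independent *clicks* $x,x'$ drawn from her taste.

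Inequalities between vectors are coordinatewise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $F(y)$ for row $y$ of a matrix $F$. We make two assumptions: (1) the tastes are close to a common subspace, and (2) every direction of this subspace is represented in the population.

ASSUMPTION 1. *There is a $d$-dimensional subspace $L\subset\mathbb R^M$ such that all tastes belong to the set $\mathcal P$ of probability vectors $p$ satisfying $(1-\zeta)\bar p\le p\le(1+\zeta)\bar p$ for some probability vector $\bar p\in L$. Here $0\le\zeta\le1/3$.*

ASSUMPTION 2. *With $\Gamma_n=\frac1N\sum_u\bar p_{u,n}\bar p_{u,n}^T$, for all $n$, $v\in L$ and $f\in\mathbb R^M$,*
$$\langle f,v\rangle^2\le\kappa\,\|v\|_1^2\;f^T\Gamma_nf .$$

The protocol knows $d$ and the *diversity parameter* $\kappa$. For $d$ equal groups of users with disjointly supported tastes, $\kappa=d$. Every stationary population that spans $L$ has a finite $\kappa$. Item popularities may be arbitrarily skewed.

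The model also covers rating prediction. Suppose that items are drawn from a common distribution $w$, and that ratings lie in $[-1,1]$ with means $\langle U_u,V_i\rangle$. Rounding a rating to a random sign $s$ gives a click $(i,s)$ with law $w_i(1+s\langle U_u,V_i\rangle)/2$. This adds one to the rank.

In a *protocol* the users publish messages from countable sets. A message may depend on everything published earlier and on the clicks and coins of its sender. The transcript $Z$ consists of $u_1,\dots,u_T$ and all messages. Since users have independent clicks and coins, its law has the form
$$P(z)=N^{-T}\prod_u\lambda_u(z),\tag{1}$$
where $\lambda_u$ depends on the population only through the tastes of $u$.

From $Z$ the protocol computes a subspace $\hat L$ of dimension at most $d$. Its *error* is
$$\mathrm{err}=\sup_{p\in\mathcal P}\ \min_{v\in\hat L}\|p-v\|_1 .$$

Two populations are *neighbors* if they satisfy the assumptions with the same $L$ and differ only in the tastes of one user, possibly at all steps. The *leakage* $\rho$ is the supremum of $\mathrm{KL}(P\|P')$ over the transcript laws of neighbors. The adversary may thus know $L$ and all other tastes. Giving him the clicks and coins of all other users does not change the likelihood ratio, which remains the ratio of the two factors $\lambda_u$.

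LEMMA 1. *Let $p^*(y)=\sup_{p\in\mathcal P}p(y)$ and $\pi_n=\frac1N\sum_up_{u,n}$. Then $d\le\kappa$, $\ \pi_n\le p^*\le2\kappa\pi_n$, and $|v(y)|\le\sqrt\kappa\,\|v\|_1\,p^*(y)$ for all $v\in L$.*

PROOF. Assumption 2 forces the range of $\Gamma_n$ to be $L$. With $v=\bar p_{u,n}$ and $f=\Gamma_n^+v$ it gives $v^T\Gamma_n^+v\le\kappa$. The average of the left side over $u$ is $d$.

Let $q(y)$ be the maximum of $v(y)$ over probability vectors $v\in L$, and let $\bar\pi_n$ be the average of the $\bar p_{u,n}$. Taking $f=e_y$ gives
$$v(y)^2\le\kappa\|v\|_1^2\,q(y)\bar\pi_n(y).$$
Since $\bar\pi_n\le q\le p^*$, the last claim follows. Choosing the maximizing $v$ gives $q\le\kappa\bar\pi_n$. Hence $p^*\le(1+\zeta)\kappa\bar\pi_n\le2\kappa\pi_n$. □

We use Bernstein's inequality in the following form [9]. If martingale differences $X_n$ are bounded by $b$ and their conditional variances sum to at most $\sigma^2$, then
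$$\Pr\Big(\sum_nX_n\ge x\Big)\le\exp\Big(-\frac{x^2}{2\sigma^2+2bx/3}\Big).\tag{2}$$
For independent centered $M\times M$ matrices of norm at most $b$, the same bound multiplied by $2M$ holds for $\|\sum X_n\|$, provided that $\sigma^2$ bounds both $\|\sum\mathbb EX_nX_n^T\|$ and $\|\sum\mathbb EX_n^TX_n\|$ [20].

The letters $c,C$ denote positive absolute constants, and $A\lesssim B$ means $A\le C\kappa^CB$.

## 4. ONLINE PEER-TO-PEER PROTOCOL

The protocol has parameters $\delta\in(0,1/2]$ and $\tau\in(0,1]$. The second limits what a single message may reveal. Put
$$\ell=\ln\frac{MT}\delta,\qquad\Lambda=9\kappa^2,\qquad R=\sqrt\kappa\,\Lambda,\qquad\gamma=\frac1{8\kappa R^2}.$$
Time is divided into stages, during which the common state is fixed. A stage of *level* $t$ lasts $T(t)=\lceil C_1M\ell/t^2\rceil$ steps. In Sections 4–6 we assume
$$C_2M\ell^2/\tau^2\le T\le M/\zeta^2,\tag{3}$$
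where first $C_1$ and then $C_2$ are chosen as sufficiently large polynomials in $\kappa$. In particular $\zeta\le C_1^{-1/2}$. The upper limit is void for $\zeta=0$. Otherwise it says that communication stops once the error reaches the precision $\zeta$ of the low-rank model.

Algorithms 1, 2 and 3 are run in this order. In them, $\hat Q$ is the empirical distribution of the messages of the stage, and $\Pi_r$ is the projection onto the Euclidean ball of radius $r$. The first algorithm finds a decoy distribution $\nu$ that dominates every taste.

**Algorithm 1** Learning the decoy distribution

1. $h\leftarrow(1,\dots,1)$
2. **for** $j=0$ to $\lceil\log_2M\rceil-1$ **do**
3. &emsp; $H\leftarrow\|h\|_1$, $\ \nu\leftarrow h/H$, $\ a\leftarrow\tau/(2H)$
4. &emsp; for $T(\tau)$ steps, the active user sends $x$ with probability $a$, and otherwise a decoy drawn from $\nu$
5. &emsp; $\hat\pi\leftarrow(\hat Q-(1-a)\nu)/a$
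6. &emsp; $h\leftarrow\min\{1,\max\{2\kappa\hat\pi+h/8,\ h/2\}\}$
7. $\nu\leftarrow h/\|h\|_1$, $\ D\leftarrow\mathrm{diag}(\nu)$

The second algorithm fixes a feature map $F$. The *user vector* of a taste $p$ is then $\varphi(p)=F^Tp=\mathbb E_{x\sim p}F(x)$, and $|\varphi(p)|\le R$.

**Algorithm 2** Fixing the latent coordinates

1. $a\leftarrow\tau/(2\Lambda^2)$
2. for $T(\tau)$ steps, the active user sends $(x,x')$ with probability $a$, and otherwise a pair drawn from $\nu\otimes\nu$
3. $\hat A\leftarrow D^{-1/2}\big(\hat Q-(1-a)\nu\nu^T\big)D^{-1/2}/a$
4. $\hat U\leftarrow$ the top $d$ left singular vectors of $\hat A$
5. $F(y)\leftarrow\Pi_R\big(\hat U(y)/\sqrt{\nu(y)}\big)$ for every item $y$

The third algorithm learns the item vectors $W(y)$. A message consists of an item, a coordinate and a sign, or it is blank.

**Algorithm 3** Learning the item vectors

1. $W\leftarrow0$
2. **for** $j=0,1,\dots$, as long as the next stage ends by step $T$, **do**
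3. &emsp; $\varepsilon_j\leftarrow(1-\gamma/2)^j$, $\ t_j\leftarrow\min\{\tau,\varepsilon_j\}$, $\ a\leftarrow t_j/(80R^2\varepsilon_j)$
4. &emsp; **for** $T(t_j)$ steps **do**
5. &emsp;&emsp; the active user draws a uniform $k\in\{1,\dots,d\}$ and a sign $b$ with mean $F_k(x')/R$
6. &emsp;&emsp; she sends one message, equal to $(y,k,s)$ with probability $\frac{\nu(y)}4+a\,\mathbb I_{s=b}\big(\mathbb I_{y=x}-\nu(y)\langle W(y),F(x)\rangle\big)$, and blank otherwise
7. &emsp; $G_k(y)\leftarrow\frac{dR}{a\nu(y)T(t_j)}\times$ (the sum of $s$ over the messages $(y,k,s)$ of the stage)
8. &emsp; $W(y)\leftarrow\Pi_{2R}\big(W(y)+G(y)/R^2\big)$ for every item $y$

Since $a\le1/80$ and $a|\langle W(y),F(x)\rangle|\le1/40$, line 6 is a valid distribution. The message $(y,k,s)$ has overall probability at least $\nu(y)/(8d)$, and the blank has probability at least $1/4$. The output $\hat L$ is the column space of $DW$.

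Define the residual of a taste as
$$\Delta_p(y)=p(y)/\nu(y)-\langle W(y),\varphi(p)\rangle .$$
As $x$ and $x'$ are independent, a user with taste $p$ has the message law
$$Q_p(y,k,s)=\frac{\nu(y)}d\Big(\frac14+a\,\frac{1+s\varphi_k(p)/R}2\,\Delta_p(y)\Big),\qquad Q_p(\text{blank})=\frac12-a\sum_y\nu(y)\Delta_p(y).\tag{4}$$
If the model fits $p$ exactly, this law does not depend on $p$.

Each step produces one message of $O(\log M)$ bits. The messages of a stage can go to an arbitrary peer, who computes the new state and disseminates it. We will see that the number of stages is $\lesssim\ell$, so the local copies are refreshed only logarithmically often.

## 5. CONVERGENCE

We analyze the three algorithms in turn. Given the state at the start of a stage, the messages of that stage are independent.

LEMMA 2. *With probability at least $1-e^{-2\ell}$, after any number $j$ of stages of Algorithm 1 we have $p^*\le h\le4\kappa p^*+2^{-j}$. In that case the final $\nu$ satisfies*
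$$p^*\le\Lambda\nu,\qquad\nu\ge1/(2\Lambda M).\tag{5}$$

PROOF. The claim holds for $j=0$, and $2^{-j}\le h\le1$ always holds. Suppose the claim is true after $j$ stages. Lemma 1 gives $\|p^*\|_1\le2\kappa$, so $H\le8\kappa^2+M2^{-j}$. Since $2^j\le2M$, we get $h/H\ge1/(2\Lambda M)$. After the last stage also $H\le\Lambda$, which gives (5).

In the next stage, $\mathbb E\hat\pi$ is the average $\pi$ of the $\pi_n$ over the stage. A message equals $y$ with probability at most $\nu(y)+ah(y)\le2\nu(y)$. For $|\hat\pi(y)-\pi(y)|$ to exceed $h(y)/(16\kappa)$, the frequency $\hat Q(y)$ must deviate from its mean by $\tau\nu(y)/(32\kappa)$. By (2) this has probability at most
$$2\exp\big(-cT(\tau)\tau^2\nu(y)/\kappa^2\big)\le e^{-4\ell}.$$
If no item deviates so much, then by Lemma 1
$$p^*\le2\kappa\pi\le2\kappa\hat\pi+h/8\le2\kappa p^*+h/4 .$$
The new $h$ therefore lies between $p^*$ and $2\kappa p^*+h/2\le4\kappa p^*+2^{-j-1}$. A union bound over items and stages completes the proof. □

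LEMMA 3. *Assume (5). With probability at least $1-e^{-2\ell}$ over Algorithm 2, there is an $M\times d$ matrix $V$ with $|V(y)|\le2R$ such that, for all $p\in\mathcal P$, $y$ and $n$,*
$$\Big|\frac{p(y)}{\nu(y)}-\langle V(y),\varphi(p)\rangle\Big|\le3R^2\zeta,\qquad\gamma R^2I\preceq\Sigma_n\preceq R^2I,\tag{6}$$
*where $\Sigma_n=\frac1N\sum_u\varphi(p_{u,n})\varphi(p_{u,n})^T$.*

PROOF. Let $U$ have orthonormal columns spanning $D^{-1/2}L$, and let $A_n=D^{-1/2}\Gamma_nD^{-1/2}$. If $v\in L$ and $|D^{-1/2}v|=1$, then $\|v\|_1\le1$ by the Cauchy–Schwarz inequality. Assumption 2 with $f=D^{-1}v$, and Lemma 1 with (5), now give respectively
$$U^TA_nU\succeq I/\kappa,\qquad|U(y)|\le R\sqrt{\nu(y)}.\tag{7}$$

Let $A$ be the average of the $A_n$ over the stage. For $p\in\mathcal P$ we have $|D^{-1/2}p|\le\sqrt\Lambda$ and $|D^{-1/2}(p-\bar p)|\le\zeta\sqrt\Lambda$. Hence $\|\mathbb E\hat A-A\|\le2\zeta\Lambda$.

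Up to a deterministic term, $aT(\tau)\hat A$ is the sum of the matrices $X=e_ye_{y'}^T/\sqrt{\nu(y)\nu(y')}$ over the messages $(y,y')$. We have $\|X\|\le2\Lambda M$. The message law is at most $2\nu\otimes\nu$, so $\mathbb EXX^T$ and $\mathbb EX^TX$ are at most $2MI$. For $\eta\le1$, the matrix form of (2) gives
$$\Pr(\|\hat A-\mathbb E\hat A\|\ge\eta)\le2M\exp(-cC_1\ell\eta^2/\Lambda^4).$$
For large $C_1$ we conclude that $\|\hat A-A\|\le\kappa^{-3/2}/6$ with the required probability.

As $A$ has rank $d$, we have $\|(I-\hat U\hat U^T)A\|\le2\|\hat A-A\|$. By (7) this implies $\|(I-\hat U\hat U^T)U\|\le1/(3\sqrt\kappa)$. Aligning the basis $U$ with $\hat U$ along the principal angles, we obtain
$$\|\hat U-U\|_F\le\sqrt{2d}/(3\sqrt\kappa)<1/2 .$$
By (7), the projection in line 5 does not increase the distance of any row from the corresponding row of $U$. Thus $\|D^{1/2}F-U\|\le1/2$, and all singular values of $B=F^TD^{1/2}U$ are at least $1/2$.

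Put $V=D^{-1/2}UB^{-1}$. Then $|V(y)|\le2R$, and $v=DVF^Tv$ for every $v\in L$. Since $|\varphi(p)-\varphi(\bar p)|\le R\zeta$, the first quantity in (6) is at most $\zeta\Lambda+2R^2\zeta\le3R^2\zeta$. Finally,
$$F^T\Gamma_nF=B\,U^TA_nU\,B^T\succeq I/(4\kappa),$$
and $\Sigma_n$ differs from this matrix by at most $2R^2\zeta\le1/(8\kappa)$ in norm. The upper bound on $\Sigma_n$ follows from $|\varphi|\le R$. □

Let $J$ be the number of stages of Algorithm 3, which is deterministic. Let $r_j(y)=|V(y)-W(y)|$ after $j$ stages. Every stage $j<J$ has $T(t_j)\le T$. Hence $\varepsilon_j^2\ge C_1M\ell/T$, and by (3)
$$\zeta\le\varepsilon_j/\sqrt{C_1\ell}\quad(j<J),\qquad J\le1+\ell/\gamma.\tag{8}$$
By (6), the residuals after $j$ stages satisfy
$$|\Delta_p(y)|\le\beta_j(y):=Rr_j(y)+3R^2\zeta\qquad\text{for all }p\in\mathcal P.\tag{9}$$

LEMMA 4. *Condition on an outcome of Algorithms 1 and 2 that satisfies (5) and (6). Then:*

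- *with probability at least $1-e^{-2\ell}$, $\ r_j(y)\le4R\varepsilon_j$ for all $y$ and $j\le J$;*
- *$(\mathbb E\,r_j(y)^2)^{1/2}\le2R\varepsilon_j^2+\varepsilon_j/\sqrt\ell$ for all $y$ and $j\le J$.*

PROOF. Consider stage $j$. By (4), the conditional mean of $G(y)$ is the average of $\varphi(p)\Delta_p(y)$ over the users and the steps of the stage. By (6), this is within $3R^3\zeta$ of $\Sigma\,(V(y)-W(y))$, where $\Sigma$ is the average of the $\Sigma_n$. Let $\xi(y)=(G(y)-\mathbb EG(y))/R^2$. Since $\|I-\Sigma/R^2\|\le1-\gamma$ and $V(y)$ lies in the ball of line 8,
$$r_{j+1}(y)\le(1-\gamma)r_j(y)+3R\zeta+|\xi(y)|.\tag{10}$$

The coordinate $\xi_k(y)$ is $d/(Ra\nu(y)T(t_j))$ times a centered sum of $T(t_j)$ independent variables with values in $\{0,\pm1\}$. We always have $|\Delta_p|\le\Lambda+2R^2$, so by (4) each variable is nonzero with probability at most $\nu(y)/d$. Using (5) and $2\Lambda d^2\le R^2$,
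$$\mathbb E|\xi(y)|^2\le\frac{d^2}{R^2a^2\nu(y)T(t_j)}\le\frac M{a^2T(t_j)}\le\frac{(80R^2\varepsilon_j)^2}{C_1\ell}.\tag{11}$$

For $|\xi_k(y)|$ to exceed $\gamma\varepsilon_j/d$, the sum must deviate by $\gamma t_j\nu(y)T(t_j)/(80Rd^2)$. By (2) this has probability at most
$$2\exp\big(-c\gamma^2C_1\ell/(\Lambda R^2d^4)\big)\le e^{-4\ell}.$$
So with probability at least $1-e^{-2\ell}$ we have $|\xi(y)|\le\gamma\varepsilon_j$ for all items and stages. Also $3\zeta\le\gamma\varepsilon_j$ by (8). Starting from $r_0\le2R$, inequality (10) gives inductively
$$r_{j+1}\le4R(1-\gamma)\varepsilon_j+2R\gamma\varepsilon_j=4R\varepsilon_{j+1}.$$

For the second claim, write $s_j=(\mathbb E\,r_j(y)^2)^{1/2}$. For large $C_1$, Minkowski's inequality with (8), (10) and (11) yields
$$s_{j+1}\le(1-\gamma)s_j+(\gamma/2)\,\varepsilon_j/\sqrt\ell .$$
The claim follows by induction, because $1-\gamma\le(1-\gamma/2)^2$. □

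THEOREM 1. *If Assumptions 1 and 2 and condition (3) hold, then the final model satisfies*
$$\mathbb E\,\mathrm{err}^2\le\mathbb E\sup_{p\in\mathcal P}\|p-DW\varphi(p)\|_1^2\lesssim M/T .$$

PROOF. Stage $J$ of Algorithm 3 does not fit into the horizon. Summing the stage lengths and using (8),
$$T\lesssim M\ell^2/\tau^2+M\ell/\varepsilon_J^2 .$$
For large $C_2$ the first term can be absorbed in the left side, so $\varepsilon_J^2\lesssim M\ell/T$.

By (9), the supremum of the $\ell_1$ distances is at most $\sum_y\nu(y)\beta_J(y)$. Given (5) and (6), Lemma 4 shows that its mean square is
$$\lesssim\varepsilon_J^4+\varepsilon_J^2/\ell+\zeta^2\lesssim M/T,$$
where we used $T\ge M\ell^2$. The remaining event has probability at most $1/T$, and on it the distances are at most $1+2R^2$. □

Recommendation is local. A user averages $F(x)$ over $m$ clicks made after Algorithm 2, obtaining $\hat\varphi$, and scores item $y$ by $\nu(y)\langle W(y),\hat\varphi\rangle$. If her taste was constant over these clicks, the additional $\ell_1$ error is at most $2R|\hat\varphi-\varphi(p)|$, whose mean is at most $2R^2/\sqrt m$. The total $\ell_1$ error bounds the click probability that her top-$K$ list loses against the best list, for every $K$.

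## 6. PRIVACY

We first compare the message laws $Q_p$ and $Q_{p'}$ of two tastes $p,p'\in\mathcal P$ in a single step. Write $\chi^2=\sum_z(Q_p(z)-Q_{p'}(z))^2/Q_{p'}(z)$, which bounds $\mathrm{KL}(Q_p\|Q_{p'})$ from above.

Call a step *regular* if all states computed before it satisfy the conclusions of Lemma 2, Lemma 3 and the first part of Lemma 4. For a given population, regularity is determined by the earlier transcript. All steps are regular with probability at least $1-e^{-\ell}$.

LEMMA 5. *In a regular step of a stage of level $t$, we have $|Q_p/Q_{p'}-1|\le t$ for all $p,p'\in\mathcal P$. Moreover:*

- *in a regular step of stage $j$ of Algorithm 1, $\chi^2\le\tau^22^j/M$;*
- *given (5) and (6), in every step of stage $j$ of Algorithm 3, $\chi^2\le80a^2\sum_y\nu(y)\beta_j(y)^2$.*

PROOF. In Algorithm 1 we have $|Q_p-Q_{p'}|\le ah$ and $Q_{p'}\ge\nu/2$, which gives the ratio bound $2aH=\tau$. Hence $\chi^2\le\tau\|Q_p-Q_{p'}\|_1\le2a\tau=\tau^2/H$, and $H\ge M2^{-j}$.

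In Algorithm 2 the same argument and (5) give the ratio bound $2a\Lambda^2=\tau$.

In Algorithm 3, (4) and (9) show that the two laws differ by at most $2a\nu(y)\beta_j(y)/d$ at $(y,k,s)$, and by at most $2a\sum_y\nu(y)\beta_j(y)$ at the blank. These messages have probabilities at least $\nu(y)/(8d)$ and $1/4$. Summing gives the bound on $\chi^2$, with $80=64+16$. The ratio differs from one by at most $16a\max_y\beta_j(y)$. In a regular step $\beta_j\le5R^2\varepsilon_j$, so this is at most $t_j$. □

THEOREM 2. *If Assumptions 1 and 2 and condition (3) hold, then the leakage of the protocol is*
$$\rho\lesssim\frac MN\ln\frac{MT}\delta .$$
*Moreover, there is a polynomial $C_3$ in $\kappa$ with the following property. If $\alpha\in(0,1]$, $\tau\le\alpha/(4\ell)$ and $N\ge C_3M\ell^3/\alpha^2$, then for all neighboring populations and every set $\mathcal E$ of transcripts,*
$$P(\mathcal E)\le e^\alpha P'(\mathcal E)+\delta .$$

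PROOF. Let the populations differ at user $u$. Let $Q_n$ and $Q_n'$ be her message laws at step $n$ under the two populations, given the earlier transcript. She is active with probability $1/N$, independently of the past, so the chain rule gives
$$N\cdot\mathrm{KL}(P\|P')=\sum_n\mathbb E_P\,\mathrm{KL}(Q_n\|Q_n').\tag{12}$$

By Lemma 5, the regular steps of Algorithm 1 contribute at most $T(\tau)\tau^2\sum_j2^j/M\lesssim M\ell$. Those of Algorithm 2 contribute at most $T(\tau)\tau^2\lesssim M\ell$.

In stage $j$ of Algorithm 3 we have $T(t_j)a^2\lesssim M\ell/\varepsilon_j^2$. Given (5) and (6), Lemma 4 and (8) yield $\mathbb E\beta_j(y)^2\lesssim\varepsilon_j^4+\varepsilon_j^2/\ell$. The contribution of these stages is therefore
$$\lesssim\sum_{j<J}M\ell\,(\varepsilon_j^2+1/\ell)\lesssim M\ell .$$

The terms not yet counted occur on an event of probability at most $e^{-\ell}\le1/T$. We always have $\nu\ge1/(2M^2)$, so every possible message has probability at least $1/(8M^4)$. Each such term is thus at most $4\ell$, and together they contribute at most $4\ell$. This proves the first claim.

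For the second claim, let $X_n=\ln(Q_n/Q_n')$, evaluated at the message sent, if step $n$ is regular and $u_n=u$. Let $X_n=0$ otherwise. In a stage of level $t$, Lemma 5 gives $|X_n|\le t$. It also shows that the conditional mean and second moment of $X_n$ under $P$ are at most $t^2/N$.

Every stage has $T(t)t^2\lesssim M\ell$, and the number of stages is $\lesssim\ell$. These bounds therefore sum to some $\sigma^2\lesssim M\ell^2/N$. By (2), with probability at least $1-e^{-\ell}$,
$$\sum_nX_n\le\sigma^2+\sqrt{2\sigma^2\ell}+2\tau\ell\le\alpha,$$
where the last step holds for large $C_3$. When all steps are regular, the sum equals $\ln(P(Z)/P'(Z))$. Hence $P(Z)>e^\alpha P'(Z)$ has $P$-probability at most $2e^{-\ell}\le\delta$, and the claim follows. □

Take $\zeta=0$, $\tau=1$ and $\delta=1/2$. Theorems 1 and 2 then give expected error $\varepsilon$ with $N\rho\lesssim M\ln(M/\varepsilon)$, as stated in the introduction.

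The bound on $\rho$ also tolerates side information of the kind used for de-anonymization [17]. Suppose the adversary sees the clicks of a fixed set of steps. In (12), the terms of those steps are replaced by the divergences of the clicks themselves, and all other terms are unchanged. He may recognize known clicks among the messages. Still, the transcript adds at most $\rho$ to what these clicks alone reveal about a taste.

## 7. LOWER BOUNDS

The lower bounds hold already for stationary populations of exact rank two. In this section $d=2$, $\zeta=0$, $M\ge4$ and $N\ge\kappa\ge60$. A protocol is *$\varepsilon$-accurate* if $\mathbb E\,\mathrm{err}\le\varepsilon$ for every population that satisfies the assumptions.

Let $m=\lfloor M/4\rfloor$. We use $4m$ items, labeled $(i,s,s')$ with $i\le m$ and $s,s'\in\{\pm1\}$. Let $\mu$ be uniform on them, and define
$$p_\theta(i,s,s')=\frac{1+s/2+s'\theta_i}{4m},\qquad\theta\in\Theta=[-\tfrac14,\tfrac14]^m .$$
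Fix a set $S$ of $\lceil13N/\kappa\rceil+1\le15N/\kappa$ users. In population $\theta$, the users in $S$ have taste $p_\theta$ and the others have taste $\mu$. Its transcript law is $P_\theta$.

LEMMA 6. *Changing the taste of one user in $S$ to $\mu$ gives a neighbor of population $\theta$. Moreover, one can compute from $\hat L$ an estimate $\hat\theta$ with $\|\hat\theta-\theta\|_1/m\le C\,\mathrm{err}$.*

PROOF. Let $\Psi v=(\sum v,\ 2\sum s\,v)$, where the sums run over the items. Then $\Psi\mu=(1,0)$ and $\Psi(p_\theta-\mu)=(0,1)$. Hence every $v=c_0\mu+c_1p_\theta$ has $|c_1|\le2\|v\|_1$ and $|c_0|\le3\|v\|_1$, so
$$\langle f,v\rangle^2\le13\|v\|_1^2\big(\langle f,\mu\rangle^2+\langle f,p_\theta\rangle^2\big).$$
In both populations each taste is held by at least a fraction $13/\kappa$ of the users. Assumption 2 follows.

The space $\hat L$ contains vectors within $\ell_1$ distance $2\,\mathrm{err}$ of $\mu$ and of $p_\theta-\mu$. Their images under $\Psi$ are within $C\,\mathrm{err}$ of the standard basis. If err is below a small constant, there is therefore a unique $v\in\hat L$ with $\Psi v=(0,1)$, and $\|v-(p_\theta-\mu)\|_1\le C\,\mathrm{err}$.

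Let $\hat\theta_i$ be $m\sum_{s,s'}s'v(i,s,s')$, clipped to $[-1/4,1/4]$. If no unique $v$ exists, let $\hat\theta=0$. This gives the bound for small err. For larger err it is trivial. □

The first bound allows unlimited interaction, memory, communication and time.

THEOREM 3. *Every $\varepsilon$-accurate protocol has*
$$N\rho\ge c\,\kappa M\ln(c/\varepsilon).$$

PROOF. Let $P_\mu$ be the transcript law when all users have taste $\mu$. Let $P_\theta^u$ be the law when only user $u\in S$ is changed to $\mu$. By (1), $P_\theta/P_\mu=\prod_{u\in S}P_\theta/P_\theta^u$. Hence
$$\mathrm{KL}(P_\theta\|P_\mu)=\sum_{u\in S}\mathrm{KL}(P_\theta\|P_\theta^u)\le|S|\rho .$$
For $\theta$ uniform on $\Theta$, the mutual information satisfies $I(\theta;Z)\le\mathbb E\,\mathrm{KL}(P_\theta\|P_\mu)\le|S|\rho$.

A real variable with mean absolute value $b$ has differential entropy at most $\ln(2eb)$. By Lemma 6, subadditivity and concavity, the entropy of $\theta$ given $Z$ is at most $m\ln(C\varepsilon)$. Its unconditional entropy is $m\ln(1/2)$. Thus $I(\theta;Z)\ge m\ln(c/\varepsilon)$, and $|S|\le15N/\kappa$ completes the proof. □

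We next show that feedback from the model is essential. Call a protocol *stepwise* if the only message of step $n$ is obtained by passing the two clicks of that step through a channel. The channel may depend on $n$, on the active user $u$ and on the earlier part of the transcript $z$. Write $Q^z_{n,u}(p)$ for its output law under taste $p$. Our protocol is stepwise.

Let $\bar\rho$ be the supremum of
$$\frac1N\sum_n\mathrm{KL}\big(Q^z_{n,u}(p_{u,n})\,\big\|\,Q^z_{n,u}(p'_{u,n})\big)\tag{13}$$
over all neighbors differing at a user $u$ and all transcripts $z$. This is the leakage when the user can be shown a forged transcript. If the channels are fixed in advance, as with decoys from any fixed distribution, then $\bar\rho=\rho$.

THEOREM 4. *Let $\varepsilon\le c$. Every $\varepsilon$-accurate stepwise protocol has*
$$N\bar\rho\ge c\,\kappa M/\varepsilon^2 .$$
*Every $\varepsilon$-accurate protocol, private or not, has $T\ge c\,\kappa M/\varepsilon^2$.*

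PROOF. Fix one channel, with output laws $Q_\theta$ and $Q_\mu$. Since $1/4\le p_\theta/\mu\le7/4$, we have $1/16\le Q_\theta/Q_\mu\le4$. The vector $g(\theta)=(Q_\theta-Q_\mu)/\sqrt{Q_\mu}$, indexed by the messages, is a polynomial of degree at most two in $\theta$. We use $r\ln r-r+1\ge(r-1)^2/8$ on $[0,4]$, and the bound of KL by $\chi^2$, to get
$$|g(\theta)|^2\le8\,\mathrm{KL}(Q_\theta\|Q_\mu),\qquad\mathrm{KL}(Q_\theta\|Q_{\theta'})\le16\,|g(\theta)-g(\theta')|^2 .$$

Let $0<\eta\le1/8$ and $\theta\in\{\pm\eta\}^m$, and let $\theta^i$ be $\theta$ with coordinate $i$ flipped. Expand
$$g(\theta+w)=g(\theta)+\sum_ig_iw_i+\sum_ig_{ii}w_i^2+\sum_{i<k}g_{ik}w_iw_k,$$
and take $w$ uniform on $\{-\frac18,0,\frac18\}^m$, so that $\theta+w\in\Theta$. The functions $1$, $w_i$, $w_i^2-\mathbb Ew_i^2$ and $w_iw_k$ are orthogonal. Therefore
$$\sum_i\big(|g_i|^2+|g_{ii}|^2\big)\le C\,\mathbb E_w|g(\theta+w)|^2 .$$
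Since $g(\theta^i)-g(\theta)=-2\theta_ig_i+4\eta^2g_{ii}$, we obtain
$$\sum_i\mathrm{KL}(Q_\theta\|Q_{\theta^i})\le C\eta^2\,\mathbb E_w\mathrm{KL}(Q_{\theta+w}\|Q_\mu).\tag{14}$$

The distribution of $w$ does not depend on the channel. For a fixed transcript we can therefore sum (14) over the steps and the users in $S$, and bound the right side using (13). Averaging over transcripts drawn from $P_\theta$, the chain rule gives
$$\sum_i\mathrm{KL}(P_\theta\|P_{\theta^i})\le C\eta^2|S|\bar\rho .$$

Choose $\eta=\min\{1/8,\ c\sqrt{m/(|S|\bar\rho)}\}$, so that the right side is at most $m/2$. By Pinsker's inequality, the total variation distance $\mathrm{TV}(P_\theta,P_{\theta^i})$ is at most $1/2$ on average over $i$. For any estimator, the expected errors in coordinate $i$ under $\theta$ and under $\theta^i$ sum to at least $2\eta(1-\mathrm{TV}(P_\theta,P_{\theta^i}))$. Averaging over $\theta$ and $i$ gives $\mathbb E\|\hat\theta-\theta\|_1/m\ge\eta/2$.

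Lemma 6 now implies $\eta\le C\varepsilon$. For small $\varepsilon$ this forces $|S|\bar\rho\ge cm/\varepsilon^2$, which is the first claim.

For the second claim, note that any protocol can be simulated from the stepwise protocol that publishes all clicks. The argument used (13) only for pairs $(p_\theta,\mu)$, and for these it is at most $(T/N)\ln4$. Substituting this value for $\bar\rho$ finishes the proof. □

The second claim is the usual parametric bound. It confirms that the rate in Theorem 1 cannot be improved by giving up privacy.

## 8. CONCLUSIONS

We determined how much the users of a peer-to-peer recommender must reveal about their tastes in order to train the common model. For bounded diversity parameter, the population pays $\Theta(M)$ nats for each halving of the error, after a start-up cost of $O(M\log M)$. An online protocol attains this at the optimal statistical rate, with short messages, changing tastes, and no trusted curator or public users. With stepwise randomization fixed in advance, the cost is polynomial in $1/\varepsilon$ instead of logarithmic.

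The result has limits. The privacy guarantee relies on the click model and does not hide individual clicks. It also relies on an honestly computed common state, and Theorem 4 shows that no stepwise protocol can avoid this. Our upper bounds are polynomial in $\kappa$ with a large exponent that we did not optimize, while the lower bounds are linear in $\kappa$. The right exponent remains open, as does the need for the factor $\log M$ at constant accuracy.
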